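# On the Lifetime of the Minimal Degree Bias in Generalization on the Unseen

Claude

*Autonomous unpublished manuscript*

## Abstract

Random feature (RF) models trained on a sparse Boolean target extrapolate with a polynomial of minimal degree. Pushkin, Berthier and Abbe (2024) showed that this can fail for integer or real inputs, at infinite width and training time. We ask how much width and time it takes to lose the bias. Let $d$ be the input dimension, $p$ the minimal degree, and $B$ the smaller of the width and the training time. We first prove that a min-degree interpolator is learned whenever $d^p\ll B\ll d^{p+2}$, whether or not the inputs are Boolean. We then show that, for generic activations, degree $p+s$ cannot appear before $B$ reaches $d^{p+s(s+3)/2}$. Each of these thresholds is attained on every task with a frozen coordinate, for input laws that include the Gaussian and symmetric integer intervals. The bias is therefore a general stage of training, and the model leaves it only after the training error has become negligible. On the basic example, we compute the first departure in closed form and find values close to published measurements.

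## 1. Introduction

In generalization on the unseen (GOTU), a model sees all the data on one part of the domain and is tested on the rest. Its predictions there are decided by its implicit bias. Abbe et al. (2023) identified this bias for RF models and sparse targets on $\{\pm1\}^d$: the model selects an interpolator of minimal degree.

Pushkin et al. (2024) extended this result to roots of unity and to features of vanishing variance. They also gave a counterexample for integer and real inputs under the standard initialization, and concluded that the Boolean setting and its extension to roots of unity are special cases.

The counterexample concerns the exact interpolator, with the width sent to infinity before the dimension. It does not tell us whether the model never had a min-degree bias, or had one and lost it. A footnote of that paper raises the possibility that early stopping strengthens the bias of Transformers.

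In this paper, we let width and training time grow with the dimension. We show that RF models do acquire the bias on non-Boolean inputs, and we determine how long they keep it.

## 2. Paper Contributions and a Motivating Example

Take the target $f=1$, with $x_1=1$ during training and standard Gaussian inputs elsewhere. The min-degree interpolator (MDI) is the constant $1$. With activation $(1+u)^2$, the exact interpolator tends instead to $\frac35+\frac25x_1$ (Pushkin et al., 2024, Example 5.3).

The following heuristic locates the change. The average of all features is $1+q(x)$, where $q(x)=(1+|x|^2)/d$. Half of this average fits the target with squared error of order $1/d$, because $q$ fluctuates. Removing the fluctuation takes parameters of squared norm of order $d$, which is also the price of the monomial $x_1$. Gradient flow pays $d$ to gain $1/d$ only at times of order $d^2$.

Call $B=\min(N,t)$ the *budget* of a model of width $N$ trained for time $t$. We prove the following.

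1. **The bias is acquired.** For every sparse task of minimal degree $p$, an MDI is learned when $d^p\ll B\ll d^{p+2}$. This needs only one nonzero Hermite coefficient of the activation. Either early stopping or, for non-polynomial activations, a limited width is enough (Theorem 4.1).
2. **The bias is lost at sharp thresholds.** For generic activations, degrees $p+1,p+2,p+3,\dots$ cannot appear before the budgets $d^{p+2},d^{p+5},d^{p+9},\dots$. They do appear there when a coordinate is frozen (Theorem 5.4).
3. **The departure can be computed.** The leading part of the learned function solves a finite quadratic program that does not depend on $d$ (Theorem 6.1). For the example above, this gives a formula covering ReLU and softplus, which we compare with published experiments in Section 7.

## 3. Background

### 3.1 Notation

Limits are taken as $d\to\infty$, and $u\ll v$ means $u/v\to0$. The symbols $O_P$ and $o_P$ refer to the random weights. We write $|\cdot|$ for the Euclidean norm, $G$ for a standard Gaussian variable, and $\mathrm{He}_l$ for the monic Hermite polynomials. The space of polynomials on $\mathbb R^k$ of degree at most $j$ is $\Pi_j$, with $\Pi_{-1}=\{0\}$.

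### 3.2 Random Feature Model and Training Budget

Write $x=(z,y)\in\mathbb R^k\times\mathbb R^{d-k}$, with $k$ fixed. The relevant part $z$ has law $\mu$ during training and an arbitrary law $\mu'$ at test time. The coordinates of $y$ are independent of $z$ and i.i.d. with a centered law $\nu$ of variance $q_0>0$. These three laws are fixed and have all moments finite. We write $\|\cdot\|$ for the $L^2$ norm under the training law and $\|\cdot\|_{\rm test}$ for its test counterpart.

The seen set is $\mathcal S=\operatorname{supp}\mu$. The target is a polynomial $f(z)$ that is not identically zero on $\mathcal S$. Let $p$ be the least degree of a polynomial equal to $f$ on $\mathcal S$, and let $\mathcal M\subset\Pi_p$ be the affine space of these MDIs.

Set $x_0=1$ and $\tilde x=(x_0,\dots,x_d)$, so that the bias is a weight coordinate. The model is
$$f_{\rm RF}(a;x)=\frac1{\sqrt N}\sum_{i=1}^Na_i\phi_{w_i}(x),\qquad \phi_w(x)=\sigma(\langle w,\tilde x\rangle),$$
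with independent $w_i\sim\mathcal N(0,I_{d+1}/d)$. This is the sparse regime of Pushkin et al. (2024).

Let $a(t)$ be the gradient flow of $\frac12\|f_{\rm RF}(a)-f\|^2$ started at $0$, and put $f_t=f_{\rm RF}(a(t))$. Both $N$ and $t\in(0,\infty]$ depend on $d$. The next assumption is in force throughout.

**Assumption 3.1.** The activation $\sigma$ is continuous with at most polynomial growth. The budget $B=\min(N,t)$ is at most polynomial in $d$. If $\sigma$ is a polynomial, then $t\ll N$.

The activation enters through the functions
$$h_l(q)=q^{-l/2}\,\mathbb E[\sigma(\sqrt q\,G)\mathrm{He}_l(G)],\qquad q>0.$$
They are real-analytic, and the heat equation gives $h_l'=h_{l+2}/2$.

For a set $\mathcal A$ of functions of $z$, define
$$D(g,\mathcal A)^2=\mathbb E_y\operatorname{dist}_{L^2(\mu')}\big(g(\cdot,y),\mathcal A\big)^2.$$
When $\mathcal A$ has a single element, this is the squared test distance to that element.

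## 4. Min-Degree Interpolation at Moderate Budgets

**Theorem 4.1.** *Assume $h_p(q_0)\ne0$. If $d^p\ll B\ll d^{p+2}$, then*
$$\|f_t-f\|=o_P(1)\qquad\text{and}\qquad D(f_t,\mathcal M)=o_P(1).$$
*If $h_p$ is a nonzero constant function, the condition $B\ll d^{p+2}$ can be dropped.*

**Remark 4.2.** For non-polynomial activations the theorem allows $t=\infty$. A model of width $d^{p+1}$ trained to convergence learns an MDI. So does an arbitrarily wider model stopped at time $d^{p+1}$.

The proof is in Appendix A. We show that $|a(t)|^2=O_P(d^p+B/d)$, while a component of degree above $p$ needs squared norm of order $\min(d^{p+1},N)$. Width and time play the same role because the Hessian of the loss has smallest eigenvalue at least of order $1/N$.

## 5. Loss of the Bias at Larger Budgets

On the hypercube the bias survives exact interpolation, so sharpness needs a condition on the inputs.

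**Assumption 5.1.** Either $\nu$ has infinite support, or its support is a finite alphabet $\mathcal X$ with $0,1\in\mathcal X$ and $\mathcal S\subset\mathcal X^k$.

This covers Gaussian inputs and the uniform law on $\{-j,\dots,j\}$.

For $s\ge1$, consider the family of $s(s+1)/2$ functions
$$\mathcal G_s=\big(q^jh_{p+i+2j}(q)\ :\ i,j\ge0,\ i+j<s\big).$$
We write $W$ for the Wronskian of a family at $q_0$.

**Assumption 5.2.** The numbers $h_p(q_0)$, $h_{p+s}(q_0)$, $W(\mathcal G_s)$, $W(\mathcal G_s,1)$ and $W(\mathcal G_s,h_{p+s})$ are nonzero.

For $s=1$, this asks that $h_p$, $h_{p+1}$, $h_{p+2}$ and $h_{p+1}h_{p+2}-h_ph_{p+3}$ be nonzero at $q_0$.

**Proposition 5.3.** *For all but countably many $\gamma>0$, the shifted sigmoid $\sigma(u)=1/(1+\exp(-\gamma u-1))$ satisfies Assumption 5.2 for all $p$ and $s$.*

Each quantity in Assumption 5.2 is a polynomial in finitely many coefficients $h_l(q_0)$. By the proposition, none of these polynomials is identically zero. In this sense the assumption is generic.

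**Theorem 5.4.** *Let $s\ge1$, suppose that Assumption 5.2 holds, and put*
$$B_s=d^{\,p+s(s+3)/2}.$$

*(i) If $d^p\ll B\ll B_s$, then $D(f_t,\Pi_{p+s-1})=o_P(1)$.*

*(ii) Suppose also that Assumption 5.1 holds and that $z_1=1$ on $\mathcal S$. There is a nonzero homogeneous polynomial $R$ of degree $p+s$ such that, if $B_s\ll B\ll dB_s$, then*
$$D(f_t,R+\Pi_{p+s-1})=o_P(1).$$

Part (ii) holds for every target. Taking $s=1$ and a Gaussian test law shows that the exponent $p+2$ in Theorem 4.1 is optimal, for both width and time. Letting $s$ vary shows that one fixed activation extrapolates even the constant target with arbitrarily high degree as the budget grows.

**Example 5.5.** Let $k=1$, $\mathcal S=\{1\}$ and $f=1$, under Assumption 5.1. With all $h_l$ evaluated at $q_0$, put
$$\Delta_1=h_1h_2-h_0h_3,\qquad \Delta_2=q_0h_2^2-2h_0h_2-q_0h_0h_4.$$
Assume $h_0\neq0$ and $(\Delta_1,\Delta_2)\ne(0,0)$. Then, in test norm and in probability,
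$$f_t\to\begin{cases}1&\text{if }1\ll B\ll d^2,\\ 1-\theta+\theta x_1&\text{if }d^2\ll B\ll d^3,\end{cases}\qquad \theta=\frac{2h_1h_2\Delta_1}{4\Delta_1^2+\Delta_2^2}.\tag{1}$$

These statements are proved in Appendices C and D, using the result of the next section.

## 6. The Leading Part of the Learned Function

Let $\pi_j(x)=d^{-1}\sum_{i=0}^dx_i^j$ be the empirical moments of an input, so that $\pi_2=q$. They concentrate around the moments $m_j$ of $\nu$, with $m_1=0$ and $m_2=q_0$.

Consider a monomial $e=z_0^{\beta_0}\cdots z_k^{\beta_k}\prod_j\pi_j^{n_j}$ in formal variables. Define its degree, cost and weight by
$$\deg e=\sum_i\beta_i+\sum_jjn_j,\qquad \kappa(e)=\deg e-\sum_jn_j,\qquad e!=\prod_i\beta_i!\prod_jn_j!\,(j!)^{n_j}.$$
Associate with it the function
$$F_e(z,\pi)=h_{\deg e}(\pi_2)\,e|_{z_0=1}.$$
We also view $F_e$ as a function of $x$ by substituting $\pi=\pi(x)$. The infinite-width model expresses $F_e$ with parameters of squared norm $(1+o(1))\,e!\,d^{\kappa(e)}$ (Lemma A.3).

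Fix $r,n\ge1$ and $L=4r+2n$, and regard $\pi$ and $m$ as vectors in $\mathbb R^L$. Let $\mathcal V$ be the linear span of the vectors $(u,u^2,\dots,u^L)$ with $u\in\operatorname{supp}\nu$. It contains $m$.

The *matching problem* $(r,n)$ concerns the sums $F=\sum c_eF_e$ over the finitely many monomials of cost at most $r$ that are not divisible by $\pi_1^n$. These monomials have degree at most $L$. The problem is to minimize
$$\sum_{\kappa(e)=r}e!\,c_e^2$$
under the constraint that, for every $z\in\mathcal S$,
$$F(z,\pi)=f(z)+O(|\pi-m|^n)\quad\text{as }\pi\to m\text{ in }\mathcal V.\tag{2}$$

If the problem is feasible, it has a minimizer whose coefficients of cost $r$ are unique. Let $P^*(z_0,z)=\sum c_ee$, summed over the monomials of cost $r$ that contain no $\pi_j$. This is a homogeneous polynomial of degree $r$, possibly zero.

**Theorem 6.1.** *Suppose that Assumption 5.1 holds and that the matching problem $(r,n)$ is feasible. Put $R(z)=h_r(q_0)P^*(0,z)$. If $d^{r+n-1}\ll B\ll d^{r+n}$, then*
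$$\|f_t-f\|=o_P(1)\qquad\text{and}\qquad D(f_t,R+\Pi_{r-1})=o_P(1).$$

No genericity is assumed here. The proof, in Appendix B, has two parts. First, we turn the Lagrange multiplier of (2) into a function on the training domain, which certifies that gradient flow selects the minimizer. Second, we control the fluctuation caused by sampling the features. When $t\gtrsim N$, its size alone would allow it to change the answer, so we need its structure.

## 7. Comparison with Published Experiments

We ran no new experiments. Table 3 of Pushkin et al. (2024) reports the coefficient of $x_1$ in Example 5.5 for Gaussian inputs, $d=15$ and $N=1024$. This width lies between $d^2$ and $d^3$. Their runs use finite samples and discrete steps, so the comparison is only indicative.

| Activation | $\theta$ from (1) | Reported |
|---|---|---|
| $(1+u)^2$ | $2/5$ | $0.374\pm0.017$ |
| ReLU | $1/2$ | $0.431\pm0.011$ |
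| ReLU $-\,1$ | $1/4$ | $0.217\pm0.011$ |
| Sigmoid | $0$ | $0.007\pm0.002$ |
| Softplus | $\approx0.213$ | $0.208\pm0.012$ |

Their theory covers the first row. The sigmoid, which they noted as an exception, has $h_0\equiv1/2$. By Theorem 4.1, it keeps the bias on this task at every diverging polynomial budget.

Their Table 1 finds an approximate MDI on a task with $p=1$. For ReLU, shifted ReLU and softplus this has the same explanation, since each has odd part $u/2$ and hence $h_1\equiv1/2$.

## 8. Additional Related Literature

The closest works are Abbe et al. (2023) and Pushkin et al. (2024). Chen et al. (2025) extend the Boolean theorem to projected inputs. The RF theorems of all three concern exact interpolation at infinite width. Lemma A.6 is a non-Boolean version of a bound of Abbe et al. on Fourier coefficients in terms of $|a|$.

Polynomial scales are well understood in distribution. On the sphere, a width between $d^j$ and $d^{j+1}$ fits the part of the target of degree at most $j$ (Ghorbani et al., 2021; Mei et al., 2022). So does kernel gradient flow run for such a time (Ghosh et al., 2022). The idea that the high-degree part of the features acts as a ridge penalty comes from this line of work, and Lemmas A.4 and B.2 are versions of it. Those results describe the predictor up to a vanishing error under the training law. All the predictors in Theorem 5.4 agree to that accuracy.

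Kumar et al. (2024) observe that a quadratic kernel learns $|x|^2/d$ at the same scale as linear functions, which is the case $\kappa(\pi_2)=1$ of our cost. Our certificate is a source condition, as used for early stopping by Yao et al. (2007). The inner product with weights $\beta!$ is the classical one behind least interpolation (de Boor and Ron, 1992).

## 9. Conclusion

RF models have a min-degree bias on non-Boolean inputs for budgets between $d^p$ and $d^{p+2}$. They can lose it afterwards by cancelling small fluctuations of the input norm, and degree $p+s$ can first appear at budget $d^{p+s(s+3)/2}$. We have not treated budgets exactly at a threshold, finite samples, or sharpness for alphabets outside Assumption 5.1. Whether Transformers pass through a similar stage remains open.

## A. Proof of Theorem 4.1

Constants $c,C>0$ do not depend on $d$, $N$ or $t$. A variable has *bounded moments* if each of its moments is bounded uniformly in $d$. Inner products of functions of $x$ are taken under the training law. Since $\mu$ is arbitrary, the estimates up to Lemma A.2 also hold under the test law.

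**Hermite decomposition in the weights.** For a multi-index $\beta\in\mathbb N^{d+1}$ with sum $l$, let $\mathrm{He}_\beta$ be the product Hermite polynomial. With $q=q(x)$, we have $\phi_w(x)=\sum_l\phi^l_w(x)$ in $L^2$ of the weights, where
$$\phi_w^l(x)=\frac{h_l(q)\,q^{l/2}}{l!}\mathrm{He}_l\Big(\frac{\langle w,\tilde x\rangle}{\sqrt q}\Big)=\frac{h_l(q)}{d^{l/2}}\sum_{\beta:\,\sum\beta_i=l}\frac{\tilde x^\beta\,\mathrm{He}_\beta(\sqrt d\,w)}{\beta!}.\tag{3}$$
Define $\phi_w^{\le L}$ and $\phi_w^{>L}$ by splitting this series, and abbreviate $\phi_i=\phi_{w_i}$. By orthogonality, the operator $K=\mathbb E_w[\phi_w\otimes\phi_w]$ splits into positive parts $K_{\le L}+K_{>L}$. The first has rank $O(d^L)$.

The Marcinkiewicz–Zygmund inequality shows that $\sqrt d(\pi_j-m_j)$ has bounded moments. Thus a fixed deviation of $\pi_j$ from $m_j$ has probability smaller than every inverse power of $d$. Since $q\ge1/d$, the variable $q+1/q$ has bounded moments. Each $h_l$, and each of its derivatives, is bounded by a constant times a power of $q+1/q$.

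Applying the same inequality to $\langle w,\tilde x\rangle$ gives, for fixed $L$ and $M$,
$$\|\phi_w\|_{L^M}+\|\phi_w^{\le L}\|_{L^M}\le C(1+|w|)^C.\tag{4}$$
Also, $|w|$ has bounded moments and $\mathbb P(|w|>2)\le\exp(-cd)$.

Call $w$ *regular* if $\big||w|-1\big|\le d^{-1/4}$ and all its coordinates are at most $d^{-1/4}$ in absolute value. This fails with probability $O(\exp(-c\sqrt d))$. Along any sequence of regular weights, Lyapunov's central limit theorem gives
$$(\langle w,\tilde x\rangle,q)\to(\sqrt{q_0}\,G,q_0)\quad\text{in law.}\tag{5}$$

**Lemma A.1.** *For fixed $L$, $\|K_{>L}\|_{\rm HS}^2=O(d^{-L-1})$.*

*Proof.* Let $\varrho=\langle\tilde x,\tilde x'\rangle/(d\sqrt{qq'})\in[-1,1]$. The kernel of $K_{>L}$ is
$$\sum_{l>L}(qq')^{l/2}h_l(q)h_l(q')\varrho^l/l!.$$
By Cauchy–Schwarz, its square is at most $\varrho^{2L+2}\,\mathbb E\sigma(\sqrt qG)^2\,\mathbb E\sigma(\sqrt{q'}G)^2$. For independent $x,x'$, the variable $\sqrt d\,\varrho$ has bounded moments because $\nu$ is centered. Integration gives the claim. ∎

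Let $J_nF$ denote the Taylor polynomial of $F$ in $\pi$ at $m$, of degree less than $n$.

**Lemma A.2.** *For fixed $e$ and $n$, $\|F_e-J_nF_e\|=O(d^{-n/2})$.*

*Proof.* Where $|\pi-m|\le q_0/2$, the remainder is at most $C(1+|z|)^C|\pi-m|^n$. The complementary event has probability smaller than every inverse power of $d$, and both functions have bounded moments. ∎

For a homogeneous polynomial $P=\sum P_\beta\tilde x^\beta$ of degree $l$, put $\alpha_P(w)=d^{l/2}\sum P_\beta\mathrm{He}_\beta(\sqrt d\,w)$. Define $\alpha_e$ by expanding $e$ as a polynomial in $x_0,\dots,x_d$, with $z_i=x_i$.

**Lemma A.3.** *We have $\mathbb E_w[\alpha_e\phi_w]=F_e$ and*
$$\mathbb E_w[\alpha_e\alpha_{e'}]=d^{(\kappa(e)+\kappa(e'))/2}\big(e!\,\mathbf 1_{e=e'}+o(1)\big).$$
*The $\alpha_e$ with $\deg e\le L$ span the polynomials in $w$ of degree at most $L$ that are symmetric in the last $d-k$ coordinates.*

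*Proof.* The first identity follows from (3).

For the second, monomials of different degrees are orthogonal. Suppose that both have degree $l$, and that they have $j$ and $j'$ factors $\pi$. Expanding a monomial amounts to choosing a coordinate index for each such factor. The expectation is $d^{l-j-j'}\sum\beta!$, summed over the pairs of choices that produce the same $\tilde x^\beta$.

In such a pair, both choices use the same set of indices larger than $k$. The total contribution is therefore $o(d^{(j+j')/2})$, except from pairs where $j=j'$ and each choice consists of distinct indices larger than $k$. These pairs force $e=e'$. There are $(1+o(1))d^j\prod_in_i!$ of them, and each has $\beta!=e!/\prod_in_i!$. This proves the second identity.

The last claim holds because power sums generate the symmetric polynomials. ∎

Let $Aa=f_{\rm RF}(a)$, viewed as a map from $\mathbb R^N$ to $L^2$ of the training law, and let $H=A^*A$.

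**Lemma A.4.** *If $\sigma$ is not a polynomial and $N\le d^C$, then $H\succeq(c/N)I$ with probability tending to one.*

*Proof.* Infinitely many $h_l(q_0)$ are nonzero. Choose one with $d^l\gg N^2$. Let $\chi_w$ be the elementary symmetric polynomial of degree $l$ in the products $(w)_jx_j$ for $j>k$, where $(w)_j$ denotes a coordinate of $w$. Then $\|\chi_w\|^2\le(q_0|w|^2)^l$. For fixed $g$, Bessel's inequality gives
$$\mathbb E_w\langle\chi_w,g\rangle^2=d^{-l}\sum_{I\subset\{k+1,\dots,d\},\,|I|=l}\Big\langle\prod_{j\in I}x_j,g\Big\rangle^2\le(q_0/d)^l\|g\|^2.$$
Consider the matrices $M=(\langle\chi_{w_i},\phi_j\rangle)$ and $M'=(\langle\chi_{w_i},\chi_{w_j}\rangle)$. Their off-diagonal parts have expected squared Frobenius norm $O(N^2d^{-l})=o(1)$.

With probability tending to one, all $w_i$ are regular. Along regular weights, the first power sum of the products differs from $\langle w,\tilde x\rangle$ by a term tending to zero. The second tends to $q_0$, and the higher ones tend to $0$. By Newton's identities, $\chi_w\to q_0^{l/2}\mathrm{He}_l(G)/l!$ jointly with (5). The product $\chi_w\phi_w$ is bounded in $L^{4/3}$ by (4). Hence, uniformly over regular $w$,
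$$\langle\chi_w,\phi_w\rangle\to q_0^lh_l(q_0)/l!\neq0.$$

So, with probability tending to one, $\|M'\|_{\rm op}\le C$ and, for all $a$,
$$c|a|^2\le|Ma|^2=N\sum_i\langle\chi_{w_i},Aa\rangle^2\le N\|M'\|_{\rm op}\|Aa\|^2.\qquad∎$$

Put $\rho(u)=\int_0^t\exp(-\tau u)\,d\tau\le\min(t,1/u)$, so that $a(t)=\rho(H)A^*f$. Using $\rho\le t$ when $t\le N$, and Lemma A.4 otherwise, we get
$$\|\rho(H)\|_{\rm op}=O_P(B),\qquad\|\rho(H)A^*\|_{\rm op}^2=O_P(B),\qquad\|\exp(-tH)A^*\|^2_{\rm op}\le1/t.\tag{6}$$
For every $a\in\mathbb R^N$,
$$a(t)-a=\rho(H)A^*(f-Aa)-\exp(-tH)a.\tag{7}$$
When $t=\infty$, we work on the event that $H$ is invertible and read $\exp(-tH)$ as $0$.

For a function $\alpha(w)$, write $[\alpha]=N^{-1/2}(\alpha(w_i))_{i\le N}$. Note that $\mathbb E|[\alpha]|^2=\mathbb E\alpha^2$.

**Lemma A.5.** *Let $F=\sum c_eF_e$ be a fixed finite sum with costs at most $r$, and let $\alpha=\sum c_e\alpha_e$. Then $\|A[\alpha]-F\|^2=O_P(d^r/N)$, and the same holds in test norm. Moreover,*
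$$|a(t)|^2=O_P\big(d^r+B\|F-f\|^2\big),\qquad\|f_t-f\|^2=O_P\big(d^r/B+\|F-f\|^2\big).$$

*Proof.* By Lemma A.3 and Gaussian hypercontractivity, $d^{-r/2}\alpha$ has bounded moments. The function $A[\alpha]$ is an average of $N$ independent copies of $\alpha(w)\phi_w$, whose mean is $F$. With (4), this gives the first claim.

The bound on $|a(t)|$ follows from (6) and (7) with $a=[\alpha]$. For the loss, apply $A$ to (7) and use $0\preceq A\rho(H)A^*\preceq I$. This gives $\|f_t-f\|\le\|f-A[\alpha]\|+|[\alpha]|/\sqrt t$. ∎

**Lemma A.6.** *For fixed $r\ge1$,*
$$\sup_{|a|\le1}D(f_{\rm RF}(a),\Pi_{r-1})^2=O_P(d^{-r}+1/N).$$

*Proof.* We work under the test law. The map $D(\cdot,\Pi_{r-1})$ is a seminorm bounded by the test norm. Split each feature at degree $L=2r$.

For the low part, consider $\tau\mapsto\phi_w^{\le L}(\tau z,y)$ on $[0,1]$. By (3), this is a smooth function of $\langle w,\tilde x\rangle$ and $q$, whose partial derivatives have bounded moments uniformly in $\tau$. The first argument is affine in $\tau$, with slope $O(d^{-1/2})$ in every $L^M$. The second is quadratic, with derivatives at most $2|z|^2/d$. Hence the $r$-th derivative in $\tau$ is $O(d^{-1/2})^r$ in $L^2$.

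The Taylor polynomial of degree less than $r$ at $\tau=0$, evaluated at $\tau=1$, belongs to $\Pi_{r-1}$. Thus $\mathbb E_wD(\phi_w^{\le L},\Pi_{r-1})^2=O(d^{-r})$. By Cauchy–Schwarz, the low part contributes at most $N^{-1}\sum_iD(\phi_i^{\le L},\Pi_{r-1})^2=O_P(d^{-r})$.

The high part contributes at most the operator norm of $N^{-1}(\langle\phi_i^{>L},\phi_j^{>L}\rangle)_{i,j}$. The off-diagonal part of this matrix has expected squared Frobenius norm at most $\|K_{>L}\|_{\rm HS}^2=O(d^{-2r-1})$. By (4), every diagonal entry is at most
$$C/N+N^{-1}\sum_i\|\phi_i^{>L}\|^2\mathbf 1_{|w_i|>2},$$
and the last term has exponentially small mean. ∎

**Lemma A.7.** *Let $R$ be a polynomial, and suppose that the set $\mathcal A$ of interpolators of $f$ on $\mathcal S$ in $R+\Pi_j$ is nonempty. If $\|f_t-f\|=o_P(1)$ and $D(f_t,R+\Pi_j)=o_P(1)$ for every test law, then $D(f_t,\mathcal A)=o_P(1)$.*

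*Proof.* Use the hypothesis with test law $(\mu+\mu')/2$. It gives $g_y\in R+\Pi_j$ such that the function $g_y(z)$ is within $o_P(1)$ of $f_t$ in both training and test norm. Hence $\mathbb E_y\|g_y-f\|^2_{L^2(\mu)}=o_P(1)$. Since $\Pi_j$ is finite-dimensional, every $g\in R+\Pi_j$ satisfies $\operatorname{dist}_{L^2(\mu')}(g,\mathcal A)\le C\|g-f\|_{L^2(\mu)}$. The claim follows. ∎

**Proof of Theorem 4.1.** Take $g\in\mathcal M$ and let $\tilde g(z_0,z)$ be its homogenization of degree $p$. Its monomials have cost $p$ and yield
$$F=g(z)h_p(q)/h_p(q_0).$$
Lemma A.2 gives $\|F-f\|^2=O(1/d)$. For every $B\gg d^p$, Lemma A.5 then gives $\|f_t-f\|=o_P(1)$ and
$$|a(t)|^2=O_P(d^p+B/d)=o_P(N).\tag{8}$$

If $B\ll d^{p+2}$, we also have $|a(t)|^2=o_P(d^{p+1})$. If $h_p$ is constant, then $F=f$ on the training domain, and this bound holds without the restriction on $B$. Lemma A.6 gives $D(f_t,\Pi_p)=o_P(1)$, and Lemma A.7 concludes. ∎

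## B. Proof of Theorem 6.1

Let $(c_e)$ solve the matching problem, with $c_e=0$ for all other monomials. Put
$$F=\sum c_eF_e,\qquad\bar F=d^{-r/2}F,\qquad\bar\alpha=d^{-r/2}\sum c_e\alpha_e,\qquad\ell=r+n-1.$$
Thus $d^\ell\ll B\ll d^{\ell+1}$, and $\bar\alpha$ has bounded moments.

Assumption 5.1 has two consequences: $\pi(x)\in\mathcal V$ for all training inputs, and the covariance matrix $\Sigma$ of $(y_1,y_1^2,\dots,y_1^L)$ has range $\mathcal V$. For infinite support, both spaces are $\mathbb R^L$. For a finite alphabet, the first fact holds because every coordinate of $\tilde x$ lies in $\mathcal X$, and the second because $0\in\mathcal X$.

Constraint (2) says that $J_nF=f$ on $\mathcal S\times\mathcal V$. By Lemma A.2,
$$\|F-f\|^2=O(d^{-n}).\tag{9}$$

**Lemma B.1.** *There is a deterministic function $v$ such that $\|v\|^2=O(d^\ell)$ and $|[\bar\alpha]-A^*v|=o_P(1)$.*

*Proof.* Let $\mathcal E_M$ be the space of functions on $\mathcal S\times\mathcal V$ given by polynomials of degree at most $L$ in $z$ and less than $M$ in $\pi$. Optimality gives a linear functional $\lambda$ on $\mathcal E_n$ such that
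$$\lambda(J_nF_e)=\begin{cases}e!\,c_e&\text{if }\kappa(e)=r,\\0&\text{if }\kappa(e)<r.\end{cases}\tag{10}$$
This also holds for multiples of $\pi_1^n$, since then $J_nF_e=0$ and $c_e=0$.

We first represent $\lambda$ by a function. Take $M=n+2r+1$, and write each $U\in\mathcal E_M$ as $U^\sharp(z,\eta)$ with $\eta=\sqrt d(\pi-m)$. The moments of $(z,\eta)$ converge to those of $\mu\otimes\mathcal N(0,\Sigma)$, whose support is $\mathcal S\times\mathcal V$. So, for large $d$, the norm $\|U\|$ dominates a fixed norm of $U^\sharp$. It follows that $|\lambda(J_nU)|\le Cd^{(n-1)/2}\|U\|$.

By the Riesz theorem, there is $v\in\mathcal E_M$ with $\langle v,U\rangle=d^{r/2}\lambda(J_nU)$ on $\mathcal E_M$ and $\|v\|^2=O(d^\ell)$. Taking $U=J_MF_e$ and using Lemma A.2, we get
$$\langle v,F_e\rangle=d^{r/2}\big(\lambda(J_nF_e)+O(d^{-r-1})\big)\qquad\text{for }\deg e\le L.\tag{11}$$

Put $\psi(w)=\langle v,\phi_w\rangle$, so that $A^*v=[\psi]$. It suffices to show that $\mathbb E(\psi-\bar\alpha)^2\to0$. The Hermite part of $\psi$ of degree above $L$ has second moment
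$$\langle v,K_{>L}v\rangle=O(d^{\ell-(L+1)/2})=o(1).$$

The rest of $\psi-\bar\alpha$ is symmetric in the last $d-k$ coordinates. By Lemma A.3, it lies in the span of the finitely many functions $d^{-\kappa(e)/2}\alpha_e$ with $\deg e\le L$, and their Gram matrix has a positive definite limit. By (11) and Lemma A.3, its inner product with $d^{-\kappa(e)/2}\alpha_e$ equals
$$d^{(r-\kappa(e))/2}\big(\lambda(J_nF_e)+O(d^{-r-1})\big)-e!\,c_e\mathbf 1_{\kappa(e)=r}+o(1).$$
This tends to zero by (10) if $\kappa(e)\le r$, and because of the prefactor if $\kappa(e)>r$. ∎

Write $\xi_i=\bar\alpha(w_i)\phi_i-\bar F$ and $\xi=N^{-1}\sum_i\xi_i=A[\bar\alpha]-\bar F$. The $\xi_i$ are independent and centered, and $\|\xi_i\|$ has bounded moments.

**Lemma B.2.** *Suppose $d^\ell\ll N\ll d^{\ell+1}$, and put $\Gamma=\sum_{l>\ell}q_0^lh_l(q_0)^2/l!$. Then $\xi=Ab+\xi'+\xi''$, where*
$$|b|=o_P(1),\qquad\|\xi'\|=o_P(N^{-1/2}),\qquad|NA^*\xi''-\Gamma[\bar\alpha]|=o_P(1).$$

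*Proof.* Choose $\omega\to\infty$ so slowly that
$$\omega^3d^\ell/N+\omega N/d^{\ell+1}\to0.\tag{12}$$
Put $\tau=\omega/N$. Let $P$ be the spectral projection of $K$ on $(\tau,\infty)$, and let $Q=I-P$.

*Step 1: spectral estimates.* The operator $QK_{\le\ell}Q$ has rank $O(d^\ell)$ and norm at most $\tau$. Since $\operatorname{tr}K=O(1)$, the rank of $P$ is $O(1/\tau)$. Lemma A.1 therefore gives
$$\|QK\|_{\rm HS}^2=O(\tau^2d^\ell+d^{-\ell-1})\tag{13}$$
and
$$\mathbb E_w\|Q\phi_w-\phi_w^{>\ell}\|^2=\operatorname{tr}(QK_{\le\ell})+\operatorname{tr}(PK_{>\ell})=O\big(\tau d^\ell+(\tau d^{\ell+1})^{-1/2}\big)=o(1).$$
By (3), (4) and (5), $\|\phi_w^{>\ell}\|^2\to\Gamma$ along regular weights. Hence $\|Q\phi_w\|^2\to\Gamma$ in probability. By (4), the convergence holds in every $L^M$.

*Step 2: the small eigenvalues.* Take $\xi''=Q\xi$. By exchangeability,
$$\mathbb E|NA^*\xi''-\Gamma[\bar\alpha]|^2=\mathbb E\Big(\bar\alpha(w_1)\big(\|Q\phi_1\|^2-\Gamma\big)-\langle Q\phi_1,\bar F\rangle+\sum_{i\ge2}\langle Q\phi_1,\xi_i\rangle\Big)^2.$$
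The first term tends to zero in $L^2$ by Step 1. The second has second moment at most $\tau\|\bar F\|^2=o(1)$.

Given $w_1$, the last sum has independent centered terms. Its second moment is thus at most $\mathbb E[\bar\alpha^2X]$, where
$$X=N\langle\phi_w,QK\phi_w\rangle\le\omega\|\phi_w\|^2.$$
By Cauchy–Schwarz, (12) and (13),
$$(\mathbb E[\bar\alpha^2X])^2\le\mathbb E[\bar\alpha^4X]\,\mathbb EX\le C\omega N\|QK\|_{\rm HS}^2=o(1).$$

*Step 3: the large eigenvalues.* Let $Z$ be the inverse of $K$ on the range of $P$, extended by zero. Then $KZ=P$, $ZKZ=Z$ and $\|Z\|_{\rm op}\le1/\tau$. Define
$$b_j=\frac1{\sqrt N(N-1)}\sum_{i\ne j}\langle\phi_j,Z\xi_i\rangle.$$
We have $\mathbb E|b|^2=\mathbb E\langle\xi_1,Z\xi_1\rangle/(N-1)=O(1/\omega)$. The remainder is
$$\xi'=P\xi-Ab=\frac1{N(N-1)}\sum_{i\ne j}(K-\phi_j\otimes\phi_j)Z\xi_i.$$

Each summand is centered in either of $w_i,w_j$ given the other. Summands with different index sets $\{i,j\}$ are therefore orthogonal, and
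$$\mathbb E\|\xi'\|^2\le CN^{-2}\,\mathbb E\big[\|\phi_2\|^2\langle\phi_2,Z\xi_1\rangle^2\big].$$
The event $|w_2|\le2$ contributes $O(1/\tau)$ to the last expectation, by (4). Its complement contributes $O(\tau^{-2}\exp(-cd))=o(1)$. Hence $N\,\mathbb E\|\xi'\|^2=o(1)$. ∎

**Proof of Theorem 6.1.** The training error tends to zero by (9) and Lemma A.5. Apply (7) with $a=d^{r/2}[\bar\alpha]$:
$$d^{-r/2}a(t)-[\bar\alpha]=d^{-r/2}\rho(H)A^*(f-F)-\exp(-tH)[\bar\alpha]-\rho(H)A^*\xi.$$
By (6) and (9), the first term has squared norm $O_P(Bd^{-r-n})=o_P(1)$. By Lemma B.1, the second has norm at most $\|v\|/\sqrt t+o_P(1)=o_P(1)$.

For the third term, we may pass to subsequences and assume that $B\ll N$ or $B\asymp N$. In the first case its squared norm is $O_P(B/N)=o_P(1)$. In the second case Lemma B.2 applies. Together with Lemma B.1 and (6), it gives
$$\rho(H)A^*\xi=(I-\exp(-tH))b+\rho(H)A^*\xi'+\frac\Gamma N\rho(H)A^*v+o_P(1).$$
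The first two terms are $o_P(1)$, and the next is $O_P(\sqrt{d^\ell/N})=o_P(1)$.

We have shown that $|a(t)-d^{r/2}[\bar\alpha]|^2=o_P(d^r)$. Since $N\gg d^r$, Lemma A.6 shows that the difference of the two models is $o_P(1)$ in the seminorm $D(\cdot,\Pi_{r-1})$. By Lemmas A.5 and A.2, the model with parameters $d^{r/2}[\bar\alpha]$ tends to $F(z,m)$ in test norm.

Finally, a monomial of cost at most $r$ and of degree $r$ in $z_1,\dots,z_k$ can have no other factor than a power of $\pi_1$. As $m_1=0$, we get $F(\cdot,m)\in R+\Pi_{r-1}$. ∎

## C. Proofs of Theorem 5.4 and Proposition 5.3

**Proof of Theorem 5.4.** Put $T=s(s+1)/2$ and $r=p+s$, so that $B_s=d^{r+T}$. Let $g$ and $\tilde g$ be as in the proof of Theorem 4.1. The monomials of $\tilde g\,z_0^i\pi_2^j$ have cost $p+i+j$, and together they yield the function
$$g(z)\,q^jh_{p+i+2j}(q).\tag{14}$$

(i) Since $W(\mathcal G_s)\ne0$, some combination of $\mathcal G_s$ equals $1+O((q-q_0)^T)$. By (14) and Lemma A.2, there is an $F$ of cost at most $r-1$ with $\|F-f\|^2=O(d^{-T})$. Lemma A.5 gives
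$$|a(t)|^2=O_P(d^{r-1}+Bd^{-T})=o_P(d^r).$$
The claim follows from (8) and Lemma A.6.

(ii) We use the matching problem $(r,T+1)$, whose range of budgets is $B_s\ll B\ll dB_s$. Since $W(\mathcal G_s,h_r)\ne0$, formula (14) gives a feasible point $c'$ whose part of cost $r$ is a multiple of $\tilde g\,z_0^s$. By Theorem 6.1 and $h_r(q_0)\neq0$, it remains to show that $P^*(0,z)\not\equiv0$.

*The minimum is positive.* Otherwise some $F$ of cost at most $r-1$ satisfies (2). By minimality of $p$, there is a finite combination $\Lambda$ of evaluations on $\mathcal S$ that vanishes on $\Pi_{p-1}$ and has $\Lambda f=1$. Restrict $F$ to the line $\pi=(q/q_0)m$, which lies in $\mathcal V$, and apply $\Lambda$.

A monomial survives only if it has no factor $\pi_1$ and has degree at least $p$ in $z$. If it has total degree $l$ and $j$ factors $\pi$, it contributes a multiple of $q^jh_l(q)$, where $l\ge p+2j$ and $l-j\le r-1$. This function belongs to $\mathcal G_s$. So a combination of $\mathcal G_s$ equals $1+O((q-q_0)^{T+1})$, contradicting $W(\mathcal G_s,1)\ne0$.

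*The polynomial $P^*$ is nonzero.* Let $c$ be a minimizer. If $P^*=0$, the parts of cost $r$ of $c$ and $c'$ have disjoint supports. The feasible point $(1-\varepsilon)c+\varepsilon c'$ then has objective $(1-\varepsilon)^2\min+O(\varepsilon^2)$. This is below the minimum for small $\varepsilon>0$, a contradiction.

*Its leading part is nonzero.* Since $z_1=1$ on $\mathcal S$, adding $(z_0-z_1)U$ to $P^*$ preserves feasibility, for every homogeneous $U(z_0,z)$ of degree $r-1$. So $P^*$ is orthogonal to all these polynomials in the inner product with weights $\beta!$. In that inner product, multiplication by $z_i$ is adjoint to $\partial_i$. Hence $(\partial_0-\partial_1)P^*=0$, which means that
$$P^*(z_0,z_1,\dots,z_k)=P^*(0,z_0+z_1,z_2,\dots,z_k).$$
Thus $P^*(0,z)\not\equiv0$. ∎

**Proof of Proposition 5.3.** Introducing the gain $\gamma$ replaces $h_l(q)$ by $\gamma^lh_l(\gamma^2q)$. Up to nonzero factors, the quantities in Assumption 5.2 are therefore those for $\gamma=1$, evaluated at $\gamma^2q_0$. The Wronskian of linearly independent analytic functions has isolated zeros. It thus suffices to show, for $\gamma=1$, that $1$ and the functions $q^jh_{i+2j}$ with $i,j\ge0$ are linearly independent.

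We have $h_i(q)=\mathbb E\sigma^{(i)}(\sqrt qG)$ and $h_{i+2j}=2^jh_i^{(j)}$. On such expectations, $2q\partial_q$ acts as $u\partial_u$ acts on the integrand. Hence
$$q^jh_{i+2j}(q)=\mathbb E[(\mathcal D_{ij}\sigma)(\sqrt qG)],\qquad\mathcal D_{ij}=\Big(\prod_{l=0}^{j-1}(u\partial_u-2l)\Big)\partial_u^i.$$
The leading terms $u^j\partial_u^{i+j}$ of these operators are distinct. A nontrivial relation would therefore give a nonzero differential operator $\mathcal D$, with polynomial coefficients, such that $\mathbb E[(\mathcal D\sigma)(\sqrt qG)]$ is constant in $q$.

By uniqueness of the Laplace transform, $(\mathcal D\sigma)(u)+(\mathcal D\sigma)(-u)$ would be constant. But $\sigma$ is meromorphic with infinitely many poles, all on the line $\operatorname{Re}u=-1$. At any of them where the leading coefficient of $\mathcal D$ is nonzero, the first summand has a pole and the second does not. This is a contradiction. ∎

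## D. Proof of Example 5.5

The first limit is Theorem 4.1 with $\mathcal M=\{1\}$.

For the second, consider the matching problem $(1,2)$. Its monomials are $1,z_0,z_1,\pi_2$ and their products with $\pi_1$. Under Assumption 5.1, $\pi_1$ and $\pi_2$ vary freely in $\mathcal V$. The products enter only the homogeneous constraint on the derivative in $\pi_1$, so we may set their coefficients to zero.

It remains to minimize $c_0^2+c_1^2+2c_2^2$ subject to
$$c\,h_0(q)+(c_0+c_1)h_1(q)+c_2\,qh_2(q)=1+O((q-q_0)^2).$$
Since $h_0(q_0)\ne0$, we can eliminate $c$ by applying $U\mapsto h_2U-2h_0U'$ at $q_0$. The constraint becomes
$$(c_0+c_1)\Delta_1+c_2\Delta_2=h_2.$$
The minimizer has $c_0=c_1=2h_2\Delta_1/(4\Delta_1^2+\Delta_2^2)$, so $R=h_1c_1z_1=\theta z_1$. The only interpolator in $R+\Pi_0$ is $1-\theta+\theta z_1$. Theorem 6.1 and Lemma A.7 give (1). ∎

The table in Section 7 uses the following values at $q_0=1$, where $\varphi=\mathbb E\max(G,0)$. The softplus values come from numerical integration.

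| Activation | $(h_0,h_1,h_2,h_3,h_4)$ |
|---|---|
| $(1+u)^2$ | $(2,\ 2,\ 2,\ 0,\ 0)$ |
| ReLU | $(\varphi,\ 1/2,\ \varphi,\ 0,\ -\varphi)$ |
| ReLU $-\,1$ | $(\varphi-1,\ 1/2,\ \varphi,\ 0,\ -\varphi)$ |
| Softplus | $\approx(0.8061,\ 1/2,\ 0.2066,\ 0,\ -0.0624)$ |

For the sigmoid, $h_2=0$.
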